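# Distributed Autoepistemic Logic: The Communication Complexity of Access Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *distributed autoepistemic logic* (dAEL), every agent has a theory that may refer to the knowledge of the other agents. We ask how many bits the agents must exchange to answer a query when each of them sees only its own theory. We consider finite propositional theories, a fixed number of cooperating agents and unrestricted local computation. Cost is measured in the number $m$ of modal formulas through which the theories refer to each other.

For the well-founded semantics, which is the one recommended for access control, the answer is $m^{3/2}$ up to logarithmic factors. A deterministic protocol uses $O((m\log m)^{3/2})$ bits, however large the theories are. Every bounded-error randomized protocol needs $\Omega(m^{3/2}/\log m)$ bits, even for two agents with polynomial-size rule theories whose well-founded model is exact. We also show that the cost is $m$ up to a logarithmic factor under the Kripke-Kleene semantics, $\Theta(2^m)$ for skeptical reasoning over supported models, and $2^{\Theta(m\log m)}$ for skeptical reasoning over stable models.

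## 1 Introduction

*Distributed access control* deals with policies that are written jointly by several principals. Cramer, Van Hertum, Bogaerts and Denecker [2023] proposed dAEL as a logic for such policies. The statements of a principal $A$ form a theory, and $K_A\varphi$ expresses that they commit $A$ to $\varphi$. Cramer et al. define five semantics for dAEL, argue that access should be decided in the well-founded one, and study the running time needed for this decision.

When the principals store their own statements, a decision also takes communication. Ambrossio and Cramer [2019] gave a procedure in which principals send queries to each other and avoid redundant ones. To our knowledge, it has not been asked how much communication is *necessary*. We answer this question in terms of the size $m$ of the *interface*. The interface consists of the query, the modal formulas by which one theory refers to another agent, and their modal subformulas.

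**Theorem 1.1.** *Fix a number $r\ge 2$ of agents with unrestricted local computation. Deciding whether a query holds in all models of a finite propositional dAEL theory with a commonly known interface of size at most $m$ (Task 4.2) has the following worst-case cost in bits.*

| Semantics | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| Kripke-Kleene | $\Omega(m)$ | $O(m\log m)$ |
| well-founded, partial stable | $\Omega(m^{3/2}/\log m)$ | $O((m\log m)^{3/2})$ |
| supported | $\Omega(2^m)$ | $O(2^m)$ |
| stable | $2^{\Omega(m\log m)}$ | $2^{O(m\log m)}$ |

Our main contribution is the second row. A distributed version of the usual alternating fixpoint computation gives the bound $O(m^2\log m)$. The theorem shows that the exponent can be lowered to $3/2$ and no further.

Section 2 explains where the difficulty lies, and Section 3 recalls the notions we need. In Section 4, we define the task and relate it to logic programs. Sections 5 and 6 prove the upper and the lower bound for the well-founded semantics, and Section 7 treats the other semantics. Related work follows in Section 8, and Section 9 concludes. The translations of Section 4 are verified in the appendix.

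## 2 Motivation

**Example 2.1.** Two organizations $A$ and $B$ honour each other's bans of a certain user, and $A$ gives this user access unless $B$ bans her:
$$\mathcal T_A=\{K_B\,\mathit{ban}\Rightarrow \mathit{ban},\ \ \neg K_B\,\mathit{ban}\Rightarrow \mathit{access}\},\qquad \mathcal T_B=\{K_A\,\mathit{ban}\Rightarrow \mathit{ban}\}.$$
Suppose that each agent announces the value of an interface formula as soon as it can determine it. Then nobody ever speaks. This matches the Kripke-Kleene model, in which $K_A\,\mathit{access}$ is unknown. In the well-founded model the ban is rejected, because it has only circular support, and access is granted. ▲

The circle in this example is invisible to either agent alone. The agents can find all such circles by jointly computing everything that might still be derived, which takes about $m$ announcements. However, rejecting one circle makes new formulas true, and these can remove the outside support of another circle. The computation may therefore have to be repeated about $m$ times. The question is how much of one computation can be reused in the next.

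Throughout, we assume that the agents follow the protocol. Only the number of bits they send is counted.

## 3 Formal Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

### 3.1 Approximation Fixpoint Theory

We use the framework of Denecker et al. [2000]. Let $L$ be a finite lattice, and let $\Psi:L^2\to L$ be monotone in its first argument and antimonotone in its second. Pairs are ordered by precision: $(x,y)\le_p(x',y')$ if $x\le x'$ and $y'\le y$. A pair is *consistent* if $x\le y$ and *exact* if $x=y$.

The *approximator* given by $\Psi$ maps $(x,y)$ to $(\Psi(x,y),\Psi(y,x))$. The *stable operator* $S(y)=\operatorname{lfp}\Psi(\cdot,y)$ is antimonotone. There are five kinds of models.

- A *supported* model (Sup) is an exact fixpoint of the approximator.
- The *Kripke-Kleene* model (KK) is the $\le_p$-least fixpoint of the approximator.
- A *partial stable* model (PSt) is a consistent pair with $x=S(y)$ and $y=S(x)$.
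- A *stable* model (St) is an exact partial stable model.
- The *well-founded* model (WF) is the $\le_p$-least partial stable model. It equals $(x^*,S(x^*))$, where $x^*=\operatorname{lfp}(S\circ S)$.

The letter $\sigma$ ranges over these five semantics.

### 3.2 Distributed Autoepistemic Logic

Let $\mathcal A$ be a set of $r$ agents and $\Sigma$ a finite set of atoms. Formulas are built from atoms by negation, finite conjunction and the operators $K_A$ for $A\in\mathcal A$. The other connectives and the constants $\mathbf t,\mathbf f$ are abbreviations. A *distributed theory* $\mathcal T$ gives each agent $A$ a finite set $\mathcal T_A$ of formulas, which we identify with its conjunction.

A *world* is a subset of $\Sigma$. A *distributed possible world structure* (DPWS) $\mathcal Q$ gives each agent a set $\mathcal Q_A$ of worlds, which may be empty. DPWSs are ordered by $\mathcal Q\le_K\mathcal Q'$ if $\mathcal Q'_A\subseteq\mathcal Q_A$ for all $A$. The relation $(\mathcal Q,\mathcal Q'),I\models\varphi$ has the usual clauses for atoms and conjunctions, together with
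$$\begin{aligned}(\mathcal Q,\mathcal Q'),I\models\neg\varphi&\iff(\mathcal Q',\mathcal Q),I\not\models\varphi,\\ (\mathcal Q,\mathcal Q'),I\models K_A\varphi&\iff(\mathcal Q,\mathcal Q'),J\models\varphi\text{ for all }J\in\mathcal Q_A.\end{aligned}$$
In a consistent pair, $\varphi$ is *true* if $\varphi$ is satisfied, *false* if $\neg\varphi$ is satisfied, and *unknown* otherwise. This is the three-valued valuation of Cramer et al. [2023], extended symmetrically to all pairs as in Denecker et al. [2003]. The $\sigma$-models of $\mathcal T$ are those given by
$$\mathcal D^c_{\mathcal T}(\mathcal Q,\mathcal Q')_A=\{I\mid(\mathcal Q',\mathcal Q),I\models\mathcal T_A\}.$$

### 3.3 Logic Programming

A *program* over a finite set $\mathit{At}$ has one rule $p\leftarrow\varphi_p$ for every $p\in \mathit{At}$. The body $\varphi_p$ is built from literals by conjunction and disjunction. When we list several rules for $p$, its body is the disjunction of theirs. When we list none, its body is $\mathbf f$.

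For $X,Y\subseteq \mathit{At}$, let $\varphi[X,Y]$ be the truth value obtained by reading a positive literal $q$ as $q\in X$ and a negative literal $\neg q$ as $q\notin Y$. The $\sigma$-models of the program are those given by
$$\Psi(X,Y)=\{p\mid\varphi_p[X,Y]\text{ is true}\}.$$
In a consistent pair $(X,Y)$, the atoms in $X$ are true and those outside $Y$ are false.

We denote the well-founded model by $(X^*,Y^*)$. It is a fixpoint of the approximator, so every atom has the same three-valued (Kleene) value as its body. We also use the principle of unfounded sets [Van Gelder et al., 1991].

**Lemma 3.1.** *If $\varphi_p[Y^*\setminus U,X^*]$ is false for all $p\in U$, then all atoms of $U$ are false in the well-founded model.*

*Proof.* The set $\Psi(Y^*\setminus U,X^*)$ is contained in $\Psi(Y^*,X^*)=Y^*$ and avoids $U$. Hence $Y^*=S(X^*)\subseteq Y^*\setminus U$. ∎

### 3.4 Communication Complexity

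In a *protocol* [Yao, 1979], the agents take turns broadcasting bits. A bit may depend arbitrarily on the sender's input and on the earlier bits. The bits sent so far determine who speaks next and, in the end, the output. The *cost* is the largest possible number of bits sent. A *randomized* protocol has shared random coins and errs with probability at most $1/3$ on every input. A *randomized decision tree* reads individual bits of a single input, with the same error bound. Its cost is the largest possible number of bits read.

We rely on two known theorems.

**Theorem 3.2** (Kalyanasundaram and Schnitger [1992]; Razborov [1992]). *If two agents each hold a subset of $[N]$, a randomized protocol that decides whether the subsets are disjoint has cost $\Omega(N)$.*

**Theorem 3.3** (Göös et al. [2017], Theorem 1 and Section 2). *Let $f$ be a possibly partial Boolean function of $N$ bits whose randomized decision trees have cost at least $d$. Let one agent hold $x_1,\dots,x_N\in[N^{256}]$ and another hold $y_1,\dots,y_N\subseteq[N^{256}]$. Put $z_i=1$ if $x_i\in y_i$, and $z_i=0$ otherwise. A randomized protocol that computes $f(z)$ whenever it is defined has cost $\Omega(d\log N)$.*

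## 4 dAEL and Distributed Programs

**Definition 4.1.** An *interface* is a finite set $\Gamma$ of formulas of the form $K_A\psi$ that contains every subformula of this form of its members. A distributed theory $\mathcal T$ is a *$\Gamma$-theory* if every subformula $K_B\psi$ of $\mathcal T_A$ with $B\ne A$ belongs to $\Gamma$.

The interface bounds neither the size of $\mathcal T_A$ nor the number of references that $A$ makes to its own knowledge. Nested modalities and inconsistent agents are allowed.

**Task 4.2.** *All agents know $\Sigma$, an interface $\Gamma$ of size at most $m$, and a query $\gamma\in\Gamma$. Each agent $A$ is given the part $\mathcal T_A$ of a $\Gamma$-theory $\mathcal T$. Decide whether $\gamma$ is true in every $\sigma$-model of $\mathcal T$.*

The worst case in Theorem 1.1 ranges over $\Sigma$, $\Gamma$, $\gamma$ and $\mathcal T$. Truth is preserved when precision increases, so the task is the same for PSt and WF.

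It is more convenient to work with programs.

**Definition 4.3.** In a *distributed program*, every atom $p$ has an *owner* $o(p)\in\mathcal A$ and is either *public* or *private*. A private atom of $A$ occurs only in rules for atoms of $A$. We write $\mathit{At}_A$ for the atoms of $A$, $\mathit{Priv}_A$ for its private atoms, and $\mathit{Pub}$ for the set of all public atoms. All agents know $\mathit{Pub}$ and the owners of its members. A rule is given only to the owner of its head.

We prove upper bounds through the following translation.

**Theorem 4.4.** *For every $\Gamma$-theory $\mathcal T$ there is a distributed program whose public atoms are $[\delta]^+$ and $[\delta]^-$ for $\delta\in\Gamma$, and in which the rules of $A$ are determined by $\Sigma$, $\Gamma$ and $\mathcal T_A$. For each $\sigma$, the $\sigma$-models of the theory and of the program correspond bijectively. In corresponding models, $[\delta]^+$ has the value of $\delta$ and $[\delta]^-$ has the value of $\neg\delta$.*

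For lower bounds we go in the other direction. Let $\varphi^K$ be obtained from $\varphi$ by replacing every atom $q$ by $K_{o(q)}q$.

**Theorem 4.5.** *Given a distributed program, let $\mathcal T_A=\{\varphi_p^K\Rightarrow p\mid p\in \mathit{At}_A\}$. Then $\mathcal T$ is a $\Gamma$-theory for $\Gamma=\{K_{o(p)}p\mid p\in \mathit{Pub}\}$. For each $\sigma$, the $\sigma$-models of the program and of $\mathcal T$ correspond bijectively. The correspondence preserves exactness, and $K_{o(p)}p$ has the value of $p$.*

The formulas of this theory are *rule formulas* in the sense of Cramer et al. [2023, Section 7], who describe a corresponding translation from rule formulas to programs. Both theorems are proven in the appendix.

## 5 A Protocol for the Well-Founded Semantics

**Theorem 5.1.** *For distributed programs with $r$ agents and $n\ge2$ public atoms, there is a deterministic protocol of cost $O(r(n\log n)^{3/2})$ that computes the well-founded values of all public atoms.*

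By Theorem 4.4, this gives the upper bound of Theorem 1.1 with $n=2m$.

The idea is that large unfounded sets can be removed only a few times, so the agents can afford a full recomputation for each of them. Small ones are found by gradually eliminating orders in which the public atoms might be derived.

### 5.1 Local Reasoning

Fix $X\subseteq \mathit{At}$. For $W\subseteq \mathit{Pub}$, let $\mathit{cl}_A(W)$ be the least $V\subseteq \mathit{Priv}_A$ with $\Psi(W\cup V,X)\cap \mathit{Priv}_A\subseteq V$, and let
$$d_A(W)=\Psi(W\cup \mathit{cl}_A(W),X)\cap \mathit{At}_A\cap \mathit{Pub}.$$
Thus $d_A(W)$ consists of the public atoms that $A$ can derive from $W$. Both operators are monotone in $W$ and antimonotone in $X$. Agent $A$ can compute them from its rules and $X\cap(\mathit{Pub}\cup \mathit{Priv}_A)$. We call $W$ *closed* if $d_A(W)\subseteq W$ for all $A$.

**Lemma 5.2.** *If $W$ is the least closed set, then $S(X)=W\cup\bigcup_A \mathit{cl}_A(W)$.*

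*Proof.* The rules of $A$ mention no private atoms of other agents, so the right-hand side is a prefixpoint of $\Psi(\cdot,X)$. Conversely, let $V$ be a prefixpoint and $W'=V\cap \mathit{Pub}$. Then $\mathit{cl}_A(W')\subseteq V$ for all $A$, so $W'$ is closed. Hence $W\subseteq W'$, and $V$ contains the right-hand side. ∎

A *state* of the protocol consists of a set $X$ of atoms known to be true and a set $Z$ of public atoms not yet known to be false. All agents know $Z$ and $X\cap \mathit{Pub}$, and $A$ also knows $X\cap \mathit{Priv}_A$. The operators $\mathit{cl}_A$ and $d_A$ always refer to the current $X$. We put
$$Y=Z\cup\bigcup_A \mathit{cl}_A(Z).$$
The state is *sound* if $X\subseteq X^*$ and $Z$ is closed. The initial state, with $X=\emptyset$ and $Z=\mathit{Pub}$, is sound.

**Definition 5.3.** A set $U\subseteq Z$ is *$A$-unfounded* if $d_A(Z\setminus U)\cap U=\emptyset$. It is *unfounded* if it is $A$-unfounded for every $A$.

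In a sound state $d_A(Z\setminus U)\subseteq Z$, so $U$ is unfounded if and only if $Z\setminus U$ is closed. The next lemma collects the properties on which the protocol relies.

**Lemma 5.4.** *Consider a sound state.*

1. *The state remains sound if an atom of $\Psi(X,Y)$ is added to $X$, or if an unfounded set is removed from $Z$.*
2. *If $\Psi(X,Y)\subseteq X$ and no nonempty set is unfounded, then $(X,Y)=(X^*,Y^*)$.*
3. *If $U$ is $A$-unfounded, then $U\cap Z'$ is $A$-unfounded in every state with $X'\supseteq X$ and $Z'\subseteq Z$.*

*Proof.* (1) By Lemma 5.2, $Y^*=S(X^*)\subseteq S(X)\subseteq Y$. Hence $\Psi(X,Y)\subseteq\Psi(X^*,Y^*)=X^*$. Enlarging $X$ keeps $Z$ closed, by antimonotonicity. Removing an unfounded set leaves a closed set, as just observed.

(2) Here $Z$ is the least closed set, so $S(X)=Y$. Moreover $S(Y)\subseteq X$, since $X$ is a prefixpoint of $\Psi(\cdot,Y)$. Thus $S(S(X))\subseteq X$, which gives $X^*\subseteq X$. By soundness $X=X^*$, and then $Y=Y^*$.

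(3) The set $d_A(Z'\setminus U)$ in the new state is contained in the set $d_A(Z\setminus U)$ in the old one. ∎

The agents can compute the greatest unfounded set by a *sweep*. They start with $W=\emptyset$. As long as some agent $A$ has an atom in $d_A(W)\setminus W$, one such atom is announced and added to $W$. The result is the least closed set, so $Z\setminus W$ is the greatest unfounded set. Finding out who wants to speak takes $r$ bits each time, so a sweep costs $O(n(r+\log n))$ bits.

### 5.2 Reports and Orders

A *report* $(A,U)$ is an announcement by $A$ that $U$ is $A$-unfounded. Reports are never withdrawn. By Lemma 5.4(3), the set $U\cap Z$ stays $A$-unfounded as the protocol proceeds.

**Definition 5.5.** A linear order of $Z$ *respects* a report $(A,U)$ if $U\cap Z$ is empty or its first element is not owned by $A$. We write $\mathcal O$ for the set of linear orders of $Z$ that respect all reports made so far.

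The empty set has exactly one order. All agents know $\mathcal O$. The following lemma shows that running out of orders reveals an unfounded set.

**Lemma 5.6.** *If $\mathcal O=\emptyset$, the agents can agree on a nonempty unfounded set without communication.*

*Proof.* Start with $G=Z$. Call $p\in G$ *blocked* if there is a report $(o(p),U)$ with $p\in U\cap Z\subseteq G$. As long as $G$ has an unblocked atom, delete one, breaking ties in a fixed way.

Suppose $G$ becomes empty. Consider a report $(A,U)$ and the first atom $p$ deleted from $U\cap Z$. At that moment $U\cap Z\subseteq G$ and $p$ was unblocked, so $o(p)\ne A$. The order of deletion therefore belongs to $\mathcal O$, a contradiction.

So the process stops at a nonempty $G$ in which every atom is blocked. If $p\in G$ is blocked by $(A,U)$, then $d_A(Z\setminus G)\subseteq d_A(Z\setminus U)$, and the latter set does not contain $p$. Agents other than $A=o(p)$ never derive $p$. Hence $G$ is unfounded. ∎

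Removing atoms from $Z$ can make $\mathcal O$ nonempty again. The next lemma shows that this never undoes the progress made earlier.

**Lemma 5.7.** *If $\mathcal O\ne\emptyset$ at some moment, and $\mathcal O'$ is the corresponding set at a later moment, then $|\mathcal O'|\le|\mathcal O|$.*

*Proof.* Let $Z\supseteq Z'$ be the underlying sets, and fix $\pi\in\mathcal O$. Extend each $\pi'\in\mathcal O'$ to $Z$ by appending the atoms of $Z\setminus Z'$ in the order $\pi$. Different orders have different extensions.

Let $(A,U)$ be a report made by the earlier moment, with $U\cap Z\neq\emptyset$. If $U$ meets $Z'$, the first element of $U\cap Z$ in the extension is the first element of $U\cap Z'$ in $\pi'$. Otherwise it is the first element of $U\cap Z$ in $\pi$. In neither case is it owned by $A$. So every extension lies in $\mathcal O$. ∎

**Example 5.8** (Example 2.1 continued). The two bans correspond to rules $a\leftarrow b$ of $A$ and $b\leftarrow a$ of $B$. The report $(A,\{a,b\})$ excludes the orders in which $a$ precedes $b$. The report $(B,\{a,b\})$ excludes all others. Lemma 5.6 then yields the unfounded set $\{a,b\}$. ▲

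### 5.3 The Protocol

Let $s=\lceil\sqrt{n/\log n}\,\rceil$ and $\rho=\min(r,s)$. The protocol works in *passes*. At the start of a pass, every agent silently adds its private atoms in $\Psi(X,Y)\setminus X$ to $X$, updating its part of $Y$, until none are left. Then the first applicable step below is executed. Ties are broken in a fixed way.

1. If a public atom lies in $\Psi(X,Y)\setminus X$, its owner announces it, and it is added to $X$.
2. If $\mathcal O=\emptyset$, the set given by Lemma 5.6 is removed from $Z$.
3. Suppose some agent $A$ has an $A$-unfounded set $U$ with $1\le|U|\le s$ whose first element is owned by $A$ in at least $|\mathcal O|/\rho$ orders of $\mathcal O$. Then $A$ reports $(A,U)$.
4. Otherwise the agents compute the greatest unfounded set $G$ by a sweep. They halt if $G$ is empty, and remove it from $Z$ if it is not.

Determining which step applies costs $O(r)$ bits.

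*Proof of Theorem 5.1.* By Lemma 5.4, the state is always sound, and $(X,Y)$ is the well-founded model when the protocol halts. Its public part is known to everybody. It remains to count the steps.

Steps 1 and 2 are each executed at most $n$ times.

A report shrinks $\mathcal O$ to at most $1-1/\rho$ times its size. By Lemma 5.7, the nonzero values of $|\mathcal O|$ form a non-increasing sequence, which starts at $n!$. Hence at most $\rho\ln(n!)$ reports leave $\mathcal O$ nonempty. After a report that empties $\mathcal O$, the set $Z$ must shrink before another report can be made, so there are at most $n$ such reports. Step 3 is thus executed $O(\rho n\log n)$ times, at a cost of $O(r+s\log n)$ bits each.

Now suppose Step 4 finds a set $G$ with $1\le|G|\le s$. The atoms of $G$ have at most $\rho$ different owners. One of these, say $A$, owns the first element of $G$ in at least $|\mathcal O|/\rho$ orders. Since $G$ is $A$-unfounded, Step 3 was applicable, a contradiction. So every sweep except the last removes more than $s$ atoms, and there are at most $n/s+1$ sweeps.

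The total cost is
$$O\!\left(\rho n\log n\,(r+s\log n)+\Big(\frac ns+1\Big)\,n\,(r+\log n)\right).$$
As $\rho\le s$ and $\rho\le r$, this is $O(rsn\log^2n+rn^2\log n/s)=O(r(n\log n)^{3/2})$. ∎

**Example 5.9.** Consider Strong Global Negative revocation, the main application in Cramer et al. [2023]. Let $n$ principals be hosted on a fixed number of servers, each of which knows the delegations and revocations issued by its principals. The resource owner has access by a fact. For every other principal $j$ and every server $B$, take the rules
$$\mathit{access}_j\leftarrow\Big(\bigvee_B \mathit{del}_{B,j}\Big)\wedge\bigwedge_B \mathit{ok}_{B,j},\qquad \mathit{del}_{B,j}\leftarrow\bigvee_k \mathit{access}_k,\qquad \mathit{ok}_{B,j}\leftarrow\bigwedge_i\neg \mathit{access}_i.$$
Here $k$ ranges over the principals on $B$ that delegate to $j$, and $i$ over those that revoke $j$. The host of $j$ owns the first rule, and $B$ owns the other two. Unfolding $\mathit{del}$ and $\mathit{ok}$ (Lemma A.1) gives the recursive definition of this revocation scheme. There are $O(n)$ atoms, so all well-founded access rights can be computed with $O((n\log n)^{3/2})$ bits. Describing the authorization graph can take $\Theta(n^2)$ bits. ▲

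## 6 A Lower Bound for the Well-Founded Semantics

We now show that the exponent $3/2$ is optimal.

**Theorem 6.1.** *For the well-founded semantics, Task 4.2 has randomized worst-case cost $\Omega(m^{3/2}/\log m)$. This holds even for two agents whose theories consist of rule formulas, have size polynomial in $m$, and have an exact well-founded model.*

We first define a function that is hard for decision trees. We then show that a program with few public atoms can evaluate its two-party version.

### 6.1 A Hard Function

Let $k\ge4$, and let $w$ be the power of two with $k\log k\le w<2k\log k$. Note that $k\le w\le k^2$. Let $C=[3]\times[k]$ be a set of *columns*. A *position* is a pair $(c,a)\in C\times[w]$. An *address* is a triple $\alpha\in[k]^3$. It names the three columns $C(\alpha)=\{(g,\alpha_g)\mid g\in[3]\}$.

A *word* is a string of $\lambda=3k\log w+1$ bits. It encodes a *pointer* in $[w]$ for every column, followed by one *answer bit*.

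**Definition 6.2.** A *block* consists of a matrix with one bit for every position and a table with one word for every address. It is *valid* if there is an address $\alpha$ such that

- the columns in $C(\alpha)$ contain only zeros, and
- every other column $c$ has a one in the row given by the pointer for $c$ in word $\alpha$.

This address is unique, since $C(\alpha)$ is the set of zero columns. We call word $\alpha$ the *addressed word*. The partial function $F_k$ is defined on sequences of $k$ valid blocks. Its value is the disjunction of the answer bits of their addressed words.

A block is a variant of the cheat sheet construction of Aaronson et al. [2016].

**Lemma 6.3.** *Every randomized decision tree for $F_k$ has cost at least $k^2w/180$.*

*Proof.* We may assume that no bit is read twice. Choose the blocks independently as follows. Pick an address $\alpha$ and rows $a_c$ for $c\in C$, all uniformly and independently. The matrix has ones exactly at the positions $(c,a_c)$ with $c\notin C(\alpha)$. Word $\alpha$ contains the pointers $a_c$ and the answer bit $0$. All other words are zero.

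Fix $t\in[k]$. On every such input $F_k$ is $0$, and flipping the addressed answer bit of block $t$ gives a valid input with value $1$. So the tree reads that bit with probability at least $1/3$. Put $q=\lfloor kw/30\rfloor$.

**Claim.** *With probability at least $5/6$, the first $q$ bits read from block $t$ lie outside its addressed word.*

Fix the coins and the other blocks. Consider the *reference block*, which has a one at $(c,a_c)$ for every $c\in C$ and is zero everywhere else. Run the tree on it until it halts or has read $q$ bits of this block. This run is independent of $\alpha$. Let $H$ be the number of ones it finds.

Call a read of the matrix *early* if fewer than $w/2$ entries of its column were read before. Given the previous answers, an early read finds a one with probability at most $2/w$. At most $2q/w$ columns receive a read that is not early, and each contains a single one. Hence $\mathbb E[H]\le4q/w$.

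The probability that the reference run finds a one in a column of $C(\alpha)$, or reads a bit of word $\alpha$, is therefore at most
$$\frac{\mathbb E[H]}k+\frac q{k^3}\le\frac{5q}{kw}\le\frac16 .$$
If neither happens, the actual block gives the same answers as the reference block. The actual run then also avoids word $\alpha$ during its first $q$ reads. This proves the claim.

So with probability at least $1/3-1/6$, the tree reads more than $q$, and hence at least $kw/30$, bits of block $t$. Summing the expectations over $t$ proves the lemma. ∎

The function $F_k$ has $N=k(3kw+k^3\lambda)$ input bits. We split them between two agents $A$ and $B$ as in Theorem 3.3, and write the elements of $[N^{256}]$ as strings of $\ell=\Theta(\log k)$ bits.

For position $(c,a)$ of block $t$, agent $A$ holds $x_{t,c,a}\in\{0,1\}^\ell$ and agent $B$ holds $y_{t,c,a}\subseteq\{0,1\}^\ell$. For bit $i$ of word $\alpha$ of block $t$, they hold $x_{t,\alpha,i}$ and $y_{t,\alpha,i}$. By Lemma 6.3 and Theorem 3.3, computing $F_k$ costs
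$$\Omega(k^2w\log k)=\Omega(k^3\log^2k)\tag{1}$$
bits.

### 6.2 Evaluating the Function with Few Public Atoms

A *register* $R$ consists of $2\ell$ public atoms $R_{h,e}$ of $A$, for $h\in[\ell]$ and $e\in\{0,1\}$. For $u\in\{0,1\}^\ell$ and $y\subseteq\{0,1\}^\ell$, we use the abbreviations
$$R(u)=\bigwedge_{h}R_{h,u_h},\qquad R(y)=\bigvee_{u\in y}R(u).$$
We write $R(u)\leftarrow\varphi$ for the $\ell$ rules $R_{h,u_h}\leftarrow\varphi$.

One register for each position of each block would be too many, so the blocks share a list of $9kw$ *work registers*. Block $t$ assigns to its $3kw$ positions, in a fixed order, the first $3kw$ work registers that no earlier block has *retired*. We denote this injective assignment by $\mathit{reg}_t$. Block $t$ then retires

- the registers of all positions in its three zero columns, and
- for each column $c$, the register of the position $(c,a)$ to which its addressed word points.

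A block retires at most $3w+3k\le6w$ registers, so the list is long enough.

The remaining public atoms are the following, for $t\in[k]$, $c\in C$, $i\in[\lambda]$ and $e\in\{0,1\}$.

- Agent $A$ has *message registers* $M_{t,i}$.
- Agent $B$ has atoms $b_{t,c}$, intended to say that column $c$ of block $t$ is nonzero.
- Agent $B$ has atoms $v_{t,i,e}$, intended to say that bit $i$ of the addressed word of block $t$ is $e$.
- Agent $B$ has an atom $\mathit{out}$.

The number of public atoms is
$$2\ell(9kw+k\lambda)+3k^2+2k\lambda+1=\Theta(k^2\log^2k).\tag{2}$$

The assignment $\mathit{reg}_t$ can be computed in polynomial time from the intended values of the atoms $b_{t',c}$ and $v_{t',i,e}$ with $t'<t$. Take a polynomial-size Boolean circuit for this computation, with outputs $\mathit{use}_{t,c,a,R}$ saying that $\mathit{reg}_t(c,a)=R$. Each agent has its own copy of this circuit, with one private atom and one rule for each gate. Below, $\mathit{use}$ refers to the copy of the agent that owns the rule.

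We need three more abbreviations. Let $\mathit{ptr}_{t,c,a}$ be the conjunction of the $\log w$ atoms $v_{t,i,e}$ which say that the pointer for $c$ equals $a$. Let
$$\mathit{adr}_{t,\alpha}=\bigwedge_{c\in C(\alpha)}\neg b_{t,c},\qquad \mathit{guard}_{t,R}=\bigwedge_{t'<t}\ \bigwedge_{(c,a)}\big(\neg \mathit{use}_{t',c,a,R}\vee b_{t',c}\big).$$

For all indices and all work registers $R$, agent $A$ has the rules
$$R(x_{t,c,a})\leftarrow \mathit{use}_{t,c,a,R}\wedge \mathit{ptr}_{t,c,a}\wedge \mathit{guard}_{t,R},\tag{A1}$$
$$M_{t,i}(x_{t,\alpha,i})\leftarrow \mathit{adr}_{t,\alpha}.\tag{A2}$$
Write $y^1=y$ and $y^0=\{0,1\}^\ell\setminus y$. Agent $B$ has the rules
$$b_{t,c}\leftarrow \mathit{use}_{t,c,a,R}\wedge R(y_{t,c,a}),\tag{B1}$$
$$v_{t,i,e}\leftarrow \mathit{adr}_{t,\alpha}\wedge M_{t,i}(y^e_{t,\alpha,i}),\tag{B2}$$
$$\mathit{out}\leftarrow v_{t,\lambda,1}.\tag{B3}$$
The rules of $A$ depend only on $x$, and those of $B$ only on $y$. Since $2^\ell$ is polynomial in $k$, so is the size of the program.

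The guards are what makes sharing possible. A later block can write into a register of column $c$ of block $t$ only by relying on $b_{t,c}$. Any support that it gives to $b_{t,c}$ in this way is circular, and the well-founded semantics ignores it.

**Lemma 6.4.** *If all blocks are valid, the well-founded model of this program is exact, and $\mathit{out}$ is true in it if and only if $F_k$ has value $1$.*

*Proof.* We show by induction on $t$ that all atoms $b_{t,c}$ and $v_{t,i,e}$ have their intended values. Assume this for the blocks before $t$. Then the circuits for $\mathit{reg}_1,\dots,\mathit{reg}_t$ have two-valued, correct inputs, so all their gates are two-valued and correct. Let $\alpha$ be the address of block $t$.

*Step 1: $b_{t,c}$ is false for every zero column $c$.* Let $U$ consist of $b_{t,c}$ and of all atoms $R_{h,e}$ such that, for some $a$, we have $R=\mathit{reg}_t(c,a)$ and $e\ne(x_{t,c,a})_h$. We check that every rule with head in $U$ has a false body under $[Y^*\setminus U,X^*]$.

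Consider a rule (B1) for $b_{t,c}$. If $R\ne \mathit{reg}_t(c,a)$, its $\mathit{use}$ atom is false. Otherwise, note that $x_{t,c,a}\notin y_{t,c,a}$, because the column is zero. Every disjunct of $R(y_{t,c,a})$ then contains an atom of $U$.

Now let $R=\mathit{reg}_t(c,a)$, and consider a rule (A1), with indices $t',c',a'$, for an atom of $R$ that lies in $U$.

- Suppose $t'<t$. The conjunction $\mathit{use}_{t',c',a',R}\wedge \mathit{ptr}_{t',c',a'}$ has its intended value. If it were true, block $t'$ would have retired $R$. So one of its atoms lies outside $Y^*$.
- Suppose $t'=t$. Then $(c',a')\ne(c,a)$, since the atoms of $R(x_{t,c,a})$ are not in $U$. As $\mathit{reg}_t$ is injective, the $\mathit{use}$ atom is false.
- Suppose $t'>t$. The guard has the conjunct $\neg \mathit{use}_{t,c,a,R}\vee b_{t,c}$. It is false, because $\mathit{use}_{t,c,a,R}\in X^*$ and $b_{t,c}\in U$.

By Lemma 3.1, $b_{t,c}$ is false.

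*Step 2: the atoms $v_{t,i,e}$ intended to be true are true.* By Step 1, $\mathit{adr}_{t,\alpha}$ is true. By (A2), each $M_{t,i}(x_{t,\alpha,i})$ is true. If bit $i$ of word $\alpha$ is $e$, then $x_{t,\alpha,i}\in y^e_{t,\alpha,i}$, and (B2) makes $v_{t,i,e}$ true.

*Step 3: $b_{t,c}$ is true for every nonzero column $c$.* Let $a$ be the pointer for $c$ in word $\alpha$, and let $R=\mathit{reg}_t(c,a)$. Then $\mathit{use}_{t,c,a,R}$ is true, and $\mathit{ptr}_{t,c,a}$ is true by Step 2.

If $R=\mathit{reg}_{t'}(c',a')$ with $t'<t$, then column $c'$ of block $t'$ is nonzero, since $R$ was not retired. So $b_{t',c'}$ is true by the induction hypothesis. It follows that $\mathit{guard}_{t,R}$ is true, and (A1) makes $R(x_{t,c,a})$ true. By validity $x_{t,c,a}\in y_{t,c,a}$, so (B1) makes $b_{t,c}$ true.

*Step 4: the remaining atoms $v_{t,i,e}$ are false.* For $\beta\ne\alpha$, the set $C(\beta)$ contains a nonzero column, so $\mathit{adr}_{t,\beta}$ is false by Step 3. Hence all atoms of $M_{t,i}$ outside $M_{t,i}(x_{t,\alpha,i})$ are false. If bit $i$ of word $\alpha$ is not $e$, every rule (B2) for $v_{t,i,e}$ therefore has a false body.

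This completes the induction. It also shows that all gates and message registers are two-valued. The bodies of (A1) and (B3) are then two-valued as well, so the model is exact. Rule (B3) gives $\mathit{out}$ the value of $F_k$. ∎

*Proof of Theorem 6.1.* Given a sufficiently large $m$, take the largest $k$ for which (2) is at most $m$. Then $k=\Theta(\sqrt m/\log m)$. Each agent builds its rules from its own input and translates them as in Theorem 4.5. The vocabulary and the interface depend only on $k$.

By Lemma 6.4, the resulting theories satisfy the stated restrictions, and a protocol for the query $K_B\,\mathit{out}$ computes $F_k$. By (1), its cost is $\Omega(k^3\log^2k)=\Omega(m^{3/2}/\log m)$. ∎

Since the hard instances have an exact well-founded model, the same lower bound holds for every semantics that agrees with the well-founded one whenever the latter is exact.

## 7 The Other Semantics

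We prove the remaining rows of Theorem 1.1. For upper bounds we use the program of Theorem 4.4, which has $n=2m$ public atoms. For lower bounds we use Theorems 3.2 and 4.5, with the query $K_Bq$. We may assume that the two sets in Theorem 3.2 are nonempty, as this can be checked with two bits. Here and in Theorem 6.1, a lower bound for two agents extends to $r$ agents by giving the others empty theories.

**Theorem 7.1.** *For fixed $r$ and the Kripke-Kleene semantics, Task 4.2 has deterministic cost $O(m\log m)$ and randomized cost $\Omega(m)$.*

*Proof.* Start with all atoms unknown, and repeatedly give an unknown atom the value of its body if that value is true or false. By monotonicity, this process stays below the Kripke-Kleene model in precision and ends in a fixpoint. It therefore ends in that model. Private atoms are updated silently, and each public atom is announced at most once. The cost is $O(n(r+\log n))$.

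For the lower bound, let $A$ hold $F\subseteq[m-1]$ and $B$ hold $G\subseteq[m-1]$. Give $A$ public atoms $a_1,\dots,a_{m-1}$ and the rules $a_i\leftarrow\mathbf t$ for $i\in F$. Give $B$ the rules $q\leftarrow a_i$ for $i\in G$. Then $q$ is true if and only if $F$ and $G$ intersect. ∎

For the next two lower bounds, an agent *chooses* an element of a nonempty set $F$ by means of private atoms $c_u$ for $u\in F$, with the rules
$$c_u\leftarrow\bigwedge_{u'\in F\setminus\{u\}}\neg c_{u'}.$$
The supported models of these rules, and also their stable models, are exactly the singletons $\{c_u\}$.

**Theorem 7.2.** *For fixed $r$ and the supported semantics, Task 4.2 has deterministic and randomized cost $\Theta(2^m)$.*

*Proof.* The public part $W$ of a supported model contains exactly one of $[\delta]^+$ and $[\delta]^-$ for each $\delta\in\Gamma$. This leaves at most $2^m$ candidates. For each of them, every agent $A$ sends one bit, saying whether some $V\subseteq \mathit{Priv}_A$ satisfies
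$$\Psi(W\cup V,W\cup V)\cap \mathit{At}_A=(W\cup V)\cap \mathit{At}_A.$$
A candidate is the public part of a supported model if and only if all agents accept it. This determines the answer.

For the lower bound, let $A$ and $B$ hold $F,G\subseteq\{0,1\}^{m-1}$. Agent $A$ chooses $u\in F$ and has the rule $a_i\leftarrow c_u$ whenever $u_i=1$. For every $u\notin G$, agent $B$ has the rule
$$q\leftarrow\bigwedge_{u_i=1}a_i\wedge\bigwedge_{u_i=0}\neg a_i.$$
There is one supported model for each $u\in F$, and $q$ is true in it if and only if $u\notin G$. So $q$ is true in all of them if and only if $F\cap G=\emptyset$. ∎

Stable models cost more, because the agents must also agree on an order of derivation.

**Theorem 7.3.** *For fixed $r$ and the stable semantics, Task 4.2 has deterministic and randomized cost $2^{\Theta(m\log m)}$.*

*Proof.* There are at most $3\cdot n!$ sequences $p_1,\dots,p_j$ of distinct public atoms. For each of them, let $W=\{p_1,\dots,p_j\}$. Every agent $A$ sends one bit, saying whether there is a $V\subseteq \mathit{Priv}_A$ for which the operators of Section 5.1, taken at $X=W\cup V$, satisfy
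$$V=\mathit{cl}_A(W),\qquad d_A(W)\subseteq W,\qquad p_i\in d_A(\{p_1,\dots,p_{i-1}\})\ \text{ whenever }o(p_i)=A.$$
A closed set is the least closed set exactly if it can be enumerated so that every atom is derived from its predecessors. By Lemma 5.2, $W$ is therefore the public part of a stable model if and only if all agents accept a common enumeration of $W$. This determines the answer with $O(r\cdot n!)=2^{O(m\log m)}$ bits.

For the lower bound, put $k=\lfloor(m-1)/2\rfloor$, and let $A$ and $B$ hold sets $F$ and $G$ of permutations of $[k]$. Agent $A$ chooses $\pi\in F$ with atoms $c_\pi$, and $B$ chooses $\tau\in G$ with atoms $c'_\tau$. Agent $A$ owns $a_1,\dots,a_k$, and $B$ owns $b_1,\dots,b_k$ and $q$. The rules are
$$a_{\pi(i)}\leftarrow c_\pi\wedge\bigwedge_{j<i}b_{\pi(j)},\qquad b_{\tau(i)}\leftarrow c'_\tau\wedge\bigwedge_{j\le i}a_{\tau(j)},\qquad q\leftarrow\bigvee_i\neg b_i.$$
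There is one stable model for each pair $(\pi,\tau)\in F\times G$. Its atoms $a_i,b_i$ form the least set closed under the chosen rules.

If $\pi=\tau$, all of these atoms are derived, and $q$ is false. Otherwise let $i$ be least with $\pi(i)\ne\tau(i)$. The set
$$\{a_{\pi(1)},\dots,a_{\pi(i)},\,b_{\pi(1)},\dots,b_{\pi(i-1)}\}$$
is closed, since every further rule needs $b_{\pi(i)}$ or $a_{\tau(i)}$. In this case $q$ is true. So $q$ is true in all stable models if and only if $F\cap G=\emptyset$, and the cost is $\Omega(k!)$. ∎

Together with Theorems 5.1 and 6.1, this proves Theorem 1.1. The last two lower bounds use exponentially large theories. This is unavoidable, since the agents can always send their theories.

## 8 Related Work

### 8.1 Distributed non-monotonic reasoning

The closest work is that of Cramer et al. [2023], which extends Van Hertum et al. [2016], and that of Ambrossio and Cramer [2019]. The complexity results of Cramer et al. concern running time. The procedure of Ambrossio and Cramer avoids queries that cannot contribute to the answer, partly for reasons of privacy, and has exponential worst-case running time. Our protocol limits the number of bits instead, and we make no claim about privacy. Theorem 6.1 applies to every correct procedure, including query-driven ones.

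Dao-Tran et al. [2015] give distributed algorithms for multi-context systems, and Bauters et al. [2011] study the expressiveness of communicating answer set programs. We are not aware of communication bounds for the well-founded semantics in this literature.

The logarithmic factor in the exponent of Theorem 7.3 has a counterpart for running time. Hecher [2022] shows, under the exponential time hypothesis, that normal programs require slightly superexponential time in their treewidth. Orders of derivation are responsible for the extra factor in both cases.

### 8.2 Alternating fixpoints and proof techniques

Repeated sweeps are a distributed form of the alternating fixpoint computation [Van Gelder, 1993]. Parys [2013] showed that evaluating one least and one greatest fixpoint over subsets of an $n$-element set can require $\Omega(n^2/\log n)$ calls to a black-box operator. This does not conflict with Theorem 5.1, because an agent may examine all its unfounded sets before it sends a report.

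Treating small and large sets separately is a known technique for games on graphs [Chatterjee et al., 2003; Chatterjee and Henzinger, 2014]. Step 3 of our protocol adapts the halving algorithm of learning theory [Littlestone, 1988]. Halving normally assumes that some hypothesis survives. Here all orders may be refuted many times, and Lemmas 5.6 and 5.7 make the argument work nonetheless.

The function $F_k$ builds on the pointer function of Göös et al. [2015] and on cheat sheets [Aaronson et al., 2016]. The step from decision trees to protocols is due to Göös et al. [2017]. The new part of the lower bound is the program of Section 6.2, which uses circular support to share one set of public atoms among many blocks. Lemma A.1 is a simple case of predicate introduction [Vennekens et al., 2007].

## 9 Conclusion and Future Work

For propositional dAEL with a fixed number of agents, the five semantics fall into four classes by their communication cost. The well-founded semantics costs $m^{3/2}$ up to logarithmic factors. Rejecting circular support is thus more expensive than Kripke-Kleene reasoning by a factor of about $\sqrt m$, but in the worst case it is exponentially cheaper than skeptical reasoning over supported or stable models. These separations need no complexity-theoretic assumptions.

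Several questions remain. The two bounds for the well-founded semantics differ by a factor of $\log^{5/2}m$, and we have not determined the optimal dependence on the number of agents. Our protocol counts orders and searches through subsets, so it is not efficient in local time. It is open whether the same cost can be reached in polynomial time for distributed programs. Finally, our lower bound does not cover the special programs of Example 5.9, for which less communication may suffice.

## References

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. In *STOC*, 2016.

D. A. Ambrossio and M. Cramer. A query-driven decision procedure for distributed autoepistemic logic with inductive definitions. arXiv:1910.04010, 2019.

K. Bauters, J. Janssen, S. Schockaert, D. Vermeir, and M. De Cock. Expressiveness of communication in answer set programming. arXiv:1109.2434, 2011.

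K. Chatterjee and M. Henzinger. Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition. *J. ACM*, 61(3), 2014.

K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Simple stochastic parity games. In *CSL*, 2003.

M. Cramer, P. Van Hertum, B. Bogaerts, and M. Denecker. Distributed autoepistemic logic: Semantics, complexity, and applications to access control. arXiv:2306.02774, 2023.

M. Dao-Tran, T. Eiter, M. Fink, and T. Krennwallner. Distributed evaluation of nonmonotonic multi-context systems. *J. Artif. Intell. Res.*, 52:543–600, 2015.

M. Denecker, V. Marek, and M. Truszczyński. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*, pages 127–144, 2000.

M. Denecker, V. Marek, and M. Truszczyński. Uniform semantic treatment of default and autoepistemic logics. *Artif. Intell.*, 143(1):79–122, 2003.

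M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. In *FOCS*, 2015.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017. arXiv:1703.07666.

M. Hecher. Treewidth-aware reductions of normal ASP to SAT – Is normal ASP harder than SAT after all? *Artif. Intell.*, 304, 2022.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4):545–557, 1992.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

P. Parys. Some results on complexity of μ-calculus evaluation in the black-box model. *RAIRO Theor. Inform. Appl.*, 47(1):97–109, 2013.

A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 106(2):385–390, 1992.

A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.*, 47(1):185–221, 1993.

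A. Van Gelder, K. A. Ross, and J. S. Schlipf. The well-founded semantics for general logic programs. *J. ACM*, 38(3):620–650, 1991.

P. Van Hertum, M. Cramer, B. Bogaerts, and M. Denecker. Distributed autoepistemic logic and its application to access control. In *IJCAI*, pages 1286–1292, 2016.

J. Vennekens, M. Mariën, J. Wittocx, and M. Denecker. Predicate introduction for logics with a fixpoint semantics. Parts I and II. *Fundam. Inform.*, 79(1–2):187–227, 2007.

A. C.-C. Yao. Some complexity questions related to distributive computing. In *STOC*, 1979.

## A Proofs of Theorems 4.4 and 4.5

We first show that naming subformulas of rule bodies does not change the models, provided that the names are never negated.

**Lemma A.1.** *Let $\mathcal P$ be a program over a disjoint union $\mathit{At}_0\cup H$. Suppose that no atom of $H$ occurs negated, and that the rules for $H$ have no dependency cycle within $H$. Let $\mathcal P_0$ be the program over $\mathit{At}_0$ obtained by repeatedly replacing atoms of $H$ by their bodies. For each $\sigma$, restriction to $\mathit{At}_0$ is a bijection from the $\sigma$-models of $\mathcal P$ to those of $\mathcal P_0$. In these models, every atom of $H$ has the value of its unfolded body.*

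*Proof.* For $X,Y\subseteq \mathit{At}_0$, let $H(X,Y)$ be the set of atoms of $H$ whose unfolded body is true under $[X,Y]$. It is monotone in $X$ and antimonotone in $Y$. The map
$$\iota(X,Y)=\big(X\cup H(X,Y),\ Y\cup H(Y,X)\big)$$
therefore preserves and reflects precision, consistency and exactness. By induction along the dependencies within $H$, the fixpoints of the approximator of $\mathcal P$ are exactly the images under $\iota$ of those of $\mathcal P_0$. This settles Sup and KK.

Now let $Y'\subseteq \mathit{At}_0\cup H$ and $Y=Y'\cap \mathit{At}_0$. Since no atom of $H$ is negated, the same induction shows that the fixpoints of $\Psi_{\mathcal P}(\cdot,Y')$ are the sets $X\cup H(X,Y)$, where $X$ is a fixpoint of $\Psi_{\mathcal P_0}(\cdot,Y)$. These sets grow with $X$, so
$$S_{\mathcal P}(Y')=S_{\mathcal P_0}(Y)\cup H(S_{\mathcal P_0}(Y),Y).$$
Hence $\iota$ is also a bijection between the partial stable models. This settles PSt, St and WF. ∎

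*Proof of Theorem 4.4.* For each agent $A$ and world $I$, take a private atom $e_{A,I}$ of $A$, meaning that $A$ excludes $I$. The map $E(\mathcal Q)=\{e_{A,I}\mid I\notin\mathcal Q_A\}$ is an isomorphism from the lattice of DPWSs to the powerset of these atoms.

For a formula $\psi$ and a world $I$, we define rule bodies $\psi^+_I$ and $\psi^-_I$. For an atom $p$, the pair $(p_I^+,p_I^-)$ is $(\mathbf t,\mathbf f)$ if $p\in I$, and $(\mathbf f,\mathbf t)$ otherwise. Furthermore,
$$\begin{aligned}(\neg\psi)^+_I&=\psi^-_I,&(\neg\psi)^-_I&=\psi^+_I,\\ \Big(\bigwedge_j\psi_j\Big)^+_I&=\bigwedge_j(\psi_j)^+_I,&\Big(\bigwedge_j\psi_j\Big)^-_I&=\bigvee_j(\psi_j)^-_I,\\ (K_A\psi)^+_I&=\bigwedge_J\big(e_{A,J}\vee\psi^+_J\big),&(K_A\psi)^-_I&=\bigvee_J\big(\neg e_{A,J}\wedge\psi^-_J\big).\end{aligned}$$
These clauses mirror those of Section 3.2, and induction on $\psi$ gives
$$\begin{aligned}\psi^+_I[E(\mathcal Q),E(\mathcal Q')]\text{ is true}&\iff(\mathcal Q,\mathcal Q'),I\models\psi,\\ \psi^-_I[E(\mathcal Q),E(\mathcal Q')]\text{ is true}&\iff(\mathcal Q',\mathcal Q),I\not\models\psi.\end{aligned}$$
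Let $\mathcal P_0$ consist of the rules $e_{A,I}\leftarrow(\mathcal T_A)^-_I$. Then
$$\Psi_{\mathcal P_0}(E(\mathcal Q),E(\mathcal Q'))=E(\mathcal D^c_{\mathcal T}(\mathcal Q,\mathcal Q')),$$
so $E$ gives a bijection between the $\sigma$-models of $\mathcal T$ and those of $\mathcal P_0$.

For $\delta\in\Gamma$, the body $\delta^\pm_I$ does not depend on $I$. Define $\mathcal P$ like $\mathcal P_0$, but let the recursion return the atom $[\delta]^\pm$ whenever it reaches a formula $\delta\in\Gamma$. For $\delta=K_A\psi\in\Gamma$, make $A$ the owner of $[\delta]^+$ and $[\delta]^-$. Their bodies are the right-hand sides of the two modal clauses, with the modified recursion applied to $\psi$.

Since $\mathcal T$ is a $\Gamma$-theory and $\Gamma$ is closed under modal subformulas, the rules of $A$ mention only public atoms and atoms $e_{A,J}$. So $\mathcal P$ is a distributed program of the required form. The new atoms are never negated, and among themselves they depend only on atoms for proper subformulas. Unfolding them gives $\mathcal P_0$, so Lemma A.1 completes the proof. ∎

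*Proof of Theorem 4.5.* The claim about $\Gamma$ follows from Definition 4.3. Take $\Sigma=\mathit{At}$, and define
$$\eta(X)_A=\{I\mid X\cap \mathit{At}_A\subseteq I\},\qquad \xi(\mathcal Q)=\{p\mid p\in I\text{ for all }I\in\mathcal Q_{o(p)}\}.$$
Both maps are monotone and $\xi(\eta(X))=X$, so $\eta$ is an order embedding.

By induction on a body $\varphi$, we have $(\mathcal Q,\mathcal Q'),I\models\varphi^K$ if and only if $\varphi[\xi(\mathcal Q),\xi(\mathcal Q')]$ is true. Moreover, $(\mathcal Q',\mathcal Q),I\models\varphi^K\Rightarrow p$ if and only if $p\in I$ or $(\mathcal Q,\mathcal Q'),I\not\models\varphi^K$. It follows that
$$\mathcal D^c_{\mathcal T}(\mathcal Q,\mathcal Q')=\eta\big(\Psi(\xi(\mathcal Q),\xi(\mathcal Q'))\big).$$
Hence the fixpoints of the approximator of $\mathcal T$ are exactly the pairs $(\eta(X),\eta(Y))$, where $(X,Y)$ is a fixpoint of the approximator of the program.

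Likewise, the fixpoints of $\mathcal D^c_{\mathcal T}(\cdot,\mathcal Q')$ are the images under $\eta$ of those of $\Psi(\cdot,\xi(\mathcal Q'))$. So the stable operator of $\mathcal T$ is $\eta\circ S\circ\xi$, and $\eta$ also matches the partial stable models. Since $\eta$ preserves and reflects precision, consistency and exactness, it matches the models of all five kinds. Finally, $K_{o(p)}p$ has in $(\eta(X),\eta(Y))$ the value that $p$ has in $(X,Y)$, because $\xi\circ\eta$ is the identity. ∎
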